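\documentclass[twoside,12pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{definition}[proposition]{Definition}
\newtheorem{example}[proposition]{Example}
\newcommand{\qed}{\hphantom{.}\hfill $\Box$\medbreak}

\def\A{{\mathcal A}}
\def\B{{\mathcal B}}
\def\C{{\mathcal C}}
\def\E{{\mathcal E}}
\def\T{{\mathcal T}}
\def\X{{\mathcal X}}
\def\Y{{\mathcal Y}}
\def\bA{{\bf A}}
\def\bB{{\bf B}}
\def\CC{{\mathbb C}}
\def\RR{{\mathbb R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\bx}{box}

\title{\bf Tensor Norm, Tensor Network and Berger--Wang Formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The spectral radius of a square matrix is the infimum of its matrix norms. Qi, Hu, Zhang and Chen introduced tensor norms and asked whether their Gelfand limit plays the same role for tensors. It does not, and we determine the infimum. For every real or complex tensor of order at least two, it is the supremum of $\rho(M)^{1/n}$, where $M$ is a square matrix obtained by contracting a connected network of $n$ copies of the tensor. The same holds for compact sets of such tensors with finitely many formats. This extends the Rota--Strang and Berger--Wang theorems from matrix products to networks of arbitrary shape. For fixed formats, the resulting spectral radius is H\"older continuous on bounded sets, controls the growth of all connected networks uniformly, and vanishes exactly when a nilpotency condition of bounded index holds. The main step is a closing theorem. A nonzero network with $n$ vertices and $\ell\ge1$ free indices can be turned into one without free indices by deleting and adding $O(\ell)$ vertices, while its norm drops by at most a factor $(K(1+n/\ell))^{O(\ell)}$. Here $K$ depends on the tensors but not on the network.
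\end{abstract}

\section{Introduction}

Matrix norms give upper bounds for the growth of matrix products, and eigenvalues give lower bounds. A basic fact of matrix analysis is that the two kinds of bounds meet: the spectral radius $\rho(A)$ is the infimum of $|||A|||$ over all matrix norms \cite{HJ}. For a compact set $\Sigma$ of square matrices, the theorems of Rota and Strang \cite{RS} and of Berger and Wang \cite{BW} give
\begin{equation}\label{bw}
\inf_{|||\cdot|||}\ \max_{A\in\Sigma}|||A|||=\sup_n\ \max_{A_1,\dots,A_n\in\Sigma}\rho(A_1\cdots A_n)^{1/n}.
\end{equation}
This number is the joint spectral radius. Bochi \cite{Bo} obtained a quantitative form of (\ref{bw}) with the help of invariant theory. Epperlein and Wirth \cite{EW} showed that the joint spectral radius is pointwise H\"older continuous. A uniform product bound and a uniform H\"older estimate, with the sharp exponent $1/d$ in dimension $d$, can be found in \cite[Section 2]{CS}. Bui \cite{Bui} proved an eigenvalue formula for the growth of tree-shaped products under a nonnegative bilinear map.

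Qi, Hu, Zhang and Chen \cite{QHZC} proposed to carry the theory of matrix norms over to tensors. They defined tensor norms, which are submultiplicative under contraction. They also defined the cubic power of a third order tensor $\A$, and showed that its growth rate, the Gelfand limit $\rho(\A)$, is at most every tensor norm of $\A$. They asked whether $\rho(\A)$ is the infimum of these norms, whether $\rho(\A)=0$ forces nilpotency, and whether the index of nilpotency is bounded in terms of the dimensions. In this paper, we find a spectral radius of tensors which has all three properties, with powers replaced by networks.

The difficulty is that contractions of tensors form graphs of arbitrary shape, with arbitrarily many free indices. They do not lie in one finite dimensional algebra, so the triangularization arguments used for matrices are not available. Schrijver \cite{Sc} and Draisma and Regts \cite{DR} described the linear span of the networks built from given tensors. Acuaviva et al.\ \cite{Ac} determined when two tensors give the same result on all networks. We use the same orbit closure method as \cite{DR,Ac}. What we need in addition is an estimate of the size of a network which is only exponential in the number of free indices.

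In the next section, we define the spectral radius $r(\Sigma)$ of a compact set $\Sigma$ of tensors of order at least two with finitely many formats. It is the right side of (\ref{bw}), with products replaced by connected networks that have two free indices.

In Section 3, we prove the exponential estimate for tensors fixed by a reductive group. In Section 4, we deduce the closing theorem. It bounds a network by a nearby network without free indices. It needs no assumption of positivity or irreducibility, and no assumption on the graph.

In Section 5, we show that if the members of $\Sigma$ have Frobenius norm at most one, then every connected network $N$ with $n$ vertices and $\ell\ge1$ free indices has a value $[N]$ satisfying
$$\|[N]\|_2\le \epsilon^{-\nu\ell}\,(r(\Sigma)+\epsilon)^n\qquad(0<\epsilon\le 1/2),$$
where $\nu$ depends only on the formats. In Section 6, we conclude that
$$\inf_{|||\cdot|||}\ \max_{\A\in\Sigma}|||\A|||=r(\Sigma),$$
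where the infimum is over all tensor norms. We also prove the H\"older estimate and the nilpotency criterion there. Our exponents are not explicit, so for matrices we do not improve on \cite{CS}. For fourth order tensors, we show that the H\"older exponent can be exponentially small in the dimension.

In Section 7, we consider real tensors when any two indices of equal dimension may be contracted. This case is much easier, because a network can be contracted with its mirror image. We give a closed formula for $r(\A)$ when the dimensions are distinct, and show that $r(\A)$ can exceed the Gelfand limit. The mirror argument is not available for complex tensors, or for real tensors whose row and column indices are distinguished as in (\ref{bw}). Section 8 contains final remarks.

We write $\|\cdot\|_2$ for the Frobenius norm. Calligraphic letters denote tensors, bold capitals denote tuples of tensors, and $\circ$ is the outer product. Scalars are real or complex. Contractions never involve complex conjugation, and $0^0=1$.

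\section{Tensor Norm and Tensor Network}

We must first say which indices may be contracted. Fix a set of \emph{types}. Each type $\tau$ has a dimension $d_\tau$ and a dual type $\tau^*$, with $\tau^{**}=\tau$ and $d_{\tau^*}=d_\tau$. Each index of a tensor has a type, and the sequence of these types is the \emph{format} of the tensor. Two indices may be contracted if their types are dual.

There are two main examples. In the \emph{plain convention}, there is one self-dual type for each dimension. In the \emph{row-column convention}, each dimension has a row type and a column type, dual to each other. The theorems of Sections 4--6 hold for every choice of types.

\begin{definition}
A product of $\A$ and $\B$ is a tensor $\C$ obtained by contracting $p\ge1$ indices of $\A$ with $p$ indices of $\B$, and listing the remaining indices, at least one, in any order. A tensor norm is a choice of a norm $|||\cdot|||$ for every format such that $|||\C|||\le|||\A|||\cdot|||\B|||$ for every product.
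\end{definition}

In the plain convention this is the notion of \cite[Section 5]{QHZC}. We allow contraction in arbitrary positions, as is needed there to bound the cubic power.

\begin{definition}
A network $N$ is a finite set of vertices, each carrying a tensor, together with disjoint pairs of indices, called edges. The two indices of an edge have dual types and belong to different vertices. The unpaired indices, listed in some order, are the legs. The value $[N]$ is obtained by contracting all edges. A network without legs is closed. The empty network has value $1$, and is not counted as connected.
\end{definition}

We write $n(N)$ and $\ell(N)$ for the numbers of vertices and legs. A set of vertices induces a subnetwork, in which the edges leaving the set become legs. If $N_1,\dots,N_q$ are induced by a partition of the vertices, then the Cauchy inequality gives
\begin{equation}\label{frob}
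\|[N]\|_2\le\|[N_1]\|_2\cdots\|[N_q]\|_2 .
\end{equation}

A \emph{family} is a nonempty compact set $\Sigma$ of tensors with finitely many formats, all of order at least two. We denote the largest order by $k$ and the largest dimension by $d$, and put $\|\Sigma\|_2=\max_{\A\in\Sigma}\|\A\|_2$. A network is \emph{over} a set if all its vertices carry members of that set.

\begin{definition}
The spectral radius of a family $\Sigma$ is
$$r(\Sigma)=\sup_N\rho([N])^{1/n(N)},$$
where $N$ runs over the connected networks over $\Sigma$ with exactly two legs, these legs having dual types. If there is no such network, then $r(\Sigma)=0$. We write $r(\A)$ for $r(\{\A\})$.
\end{definition}

For square matrices in the row-column convention, these networks are the matrix products. Then $r(\Sigma)$ is the right side of (\ref{bw}), and $r(A)=\rho(A)$.

\begin{proposition}\label{easy}
Every tensor norm satisfies $r(\Sigma)\le\max_{\A\in\Sigma}|||\A|||$. In particular, $r(\Sigma)\le\|\Sigma\|_2$. Every connected closed network $G$ over $\Sigma$ satisfies
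\begin{equation}\label{closed}
|[G]|\le d\,r(\Sigma)^{n(G)}.
\end{equation}
Moreover, if $z_n$ is the maximum of $|[G]|$ over such networks with $n$ vertices, or zero if there are none, then $r(\Sigma)=\limsup_n z_n^{1/n}$.
\end{proposition}
{\bf Proof} A connected network with a leg can be built by adding one vertex at a time while keeping it connected, and each step is a product. Let $N$ be as in the definition of $r(\Sigma)$, and let $M=[N]$. A chain of $j\ge2$ copies of $N$ has value $M^j$. Hence $|||M^j|||\le(\max_\Sigma|||\A|||)^{jn(N)}$, and the Gelfand formula for matrices gives the first claim.

All degrees in $G$ are at least two, so $G$ has a cycle. Cutting an edge of this cycle leaves a connected network with two dual legs, whose value has trace $[G]$. This gives (\ref{closed}). Finally, a ring of $j\ge2$ copies of $N$ has value $\tr M^j$, and $\limsup_j|\tr M^j|^{1/j}=\rho(M)$.
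\qed

\section{Invariant Tensors}

We refer to \cite{PV} for standard facts on complex reductive groups, which need not be connected. The first proposition is a quantitative form of the finite generation of invariants. It is close to Luna's work on analytic invariants \cite{Lu2}, and its proof uses shortest vectors as in \cite{KN}.

\begin{proposition}\label{coef}
Let a complex reductive group $H$ act linearly on $U=\CC^m$. Let $f_1,\dots,f_q$ be homogeneous polynomials of positive degree which generate the algebra of invariants. Then there is a constant $C$ such that every homogeneous invariant $p$ of degree $\ell\ge1$ is a finite sum
$$p=\sum_\mu a_\mu f_1^{\mu_1}\cdots f_q^{\mu_q}\qquad\text{with}\qquad\sum_\mu|a_\mu|\le C^\ell\max_{\|u\|_2\le1}|p(u)|.$$
\end{proposition}
{\bf Proof} The image $Z$ of $f=(f_1,\dots,f_q)$ is a closed subvariety of $\CC^q$. We claim that every compact subset of $Z$ lies in the image of a ball. Otherwise, there is a bounded sequence in $Z$ whose shortest preimages $u_j$ satisfy $\|u_j\|_2\to\infty$. Let $u$ be a limit point of $u_j/\|u_j\|_2$. Homogeneity gives $f(u)=0$, so $0$ lies in the closure of $Hu$. But the minimality of $u_j$ gives $\|hu\|_2\ge1$ for all $h\in H$. This contradiction proves the claim.

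By Cartan's Theorem B, every holomorphic function on $Z$ extends to $\CC^q$. Restriction is thus a continuous surjection of Fr\'echet spaces, for the topologies of compact convergence \cite{GR}. By the open mapping theorem, there are a compact set $Z_0\subset Z$ and a constant $C_0$ with the following property. If a holomorphic function on $Z$ is bounded by $M>0$ on $Z_0$, then it has an entire extension which is bounded by $C_0M$ on the polydisc of radius $2$.

Choose $b\ge1$ such that $Z_0$ lies in the image of the ball of radius $b$. We may assume that the maximum of $|p|$ on the unit ball is one. Then $p$ defines a regular function on $Z$ which is bounded by $b^\ell$ on $Z_0$. Let $\sum a_\mu z^\mu$ be the extension just described. The Cauchy estimates give $\sum|a_\mu|\le2^qC_0b^\ell$. We have $p=\sum a_\mu f^\mu$, and we keep only the terms of degree $\ell$.
\qed

Now let $V=\CC^D$ with the bilinear form $\langle x,y\rangle=\sum x_iy_i$, and let $\Gamma=O(D,\CC)$. We also write $\langle\cdot,\cdot\rangle$ for the full contraction of two tensors in $V^{\otimes\ell}$.

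\begin{proposition}\label{cap}
Let $H$ be a reductive subgroup of $\Gamma$. There are a constant $c_H$ and a finite set $T_H$ of $H$-invariant tensors of positive order with the following property. For every $\ell\ge1$ and every nonzero $H$-invariant $\X\in V^{\otimes\ell}$, some outer product $\Y\in V^{\otimes\ell}$ of members of $T_H$, with its indices permuted, satisfies
$$\|\X\|_2\le c_H^\ell\,|\langle\X,\Y\rangle|.$$
\end{proposition}
{\bf Proof} Let $R$ be the symmetric algebra of the direct sum of $D$ copies of $V$. It is graded by the degrees in the $D$ copies, and the bilinear form identifies it with the algebra of polynomials on $V^D$. Choose multihomogeneous generators $f_1,\dots,f_q$ of $R^H$, of positive degree. Each $f_j$ corresponds to an $H$-invariant tensor $\T_j$ of order $\deg f_j$, symmetric in the indices that belong to the same copy. Put $T_H=\{\T_1,\dots,\T_q\}$.

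Choose an entry of $\X$ with $|x_{i_1\cdots i_\ell}|\ge D^{-\ell/2}\|\X\|_2$. Let $I_j=\{a:i_a=j\}$ for $1\le j\le D$, and let $R'$ be the component of $R$ of multidegree $(|I_1|,\dots,|I_D|)$. Define a linear map $\iota:R'\to V^{\otimes\ell}$ as follows. Given a product of vectors, put the vectors from the $j$th copy in the positions $I_j$, and average over all ways of doing so. This map is $H$-equivariant, so the functional $\lambda(p)=\langle\X,\iota(p)\rangle$ is $H$-invariant. If $f^\mu\in R'$, then $\iota(f^\mu)$ is an average of index permutations of the outer product with $\mu_j$ factors $\T_j$ for each $j$.

Let $e_1,\dots,e_D$ be the standard basis. The monomial
$$p_0(u_1,\dots,u_D)=\prod_{j=1}^D\langle e_j,u_j\rangle^{|I_j|}$$
satisfies $\iota(p_0)=e_{i_1}\circ\cdots\circ e_{i_\ell}$. Let $p$ be its average over a maximal compact subgroup of $H$. Then $p\in R'$ is $H$-invariant, and $\lambda(p)=x_{i_1\cdots i_\ell}$. Also $|p|\le C_1^\ell$ on the unit ball, where $C_1$ is the largest operator norm in the compact subgroup. By Proposition \ref{coef}, $p=\sum a_\mu f^\mu$ with $\sum|a_\mu|\le(CC_1)^\ell$, and we may discard the terms outside $R'$. Hence one of the permuted outer products $\Y$ satisfies
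$$|x_{i_1\cdots i_\ell}|\le(CC_1)^\ell|\langle\X,\Y\rangle|.$$
We take $c_H=CC_1\sqrt D$.
\qed

\section{Closing a Tensor Network}

\begin{definition}
An $m$-closure of a network $N$ is a closed network obtained from $N$ by deleting at most $m$ vertices, adding at most $m$ new vertices, and joining all the resulting legs in pairs. All edges between surviving vertices are kept. The closure may be disconnected or empty.
\end{definition}

Let $\bA=(\A_1,\dots,\A_s)$ be a tuple of tensors. We denote by $\bx(\bA)$ the set of all combinations $\sum\lambda_i\A_i$ of members with a common format, with $|\lambda_i|\le1$.

Every family $\Sigma$ lies in $\bx(\bA)$ for some tuple $\bA$ of its own members. Indeed, in each format, choose from $\Sigma$ a basis of its span whose determinant has the largest absolute value, and apply Cramer's rule. If the span is zero, choose the zero tensor. We call $\bA$ a \emph{frame} of $\Sigma$. Its length is bounded in terms of the formats. The next theorem therefore applies to every network over a family, and produces a closure over the same family.

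\begin{theorem}[Closing theorem]\label{closing}
Let $W$ be the space of $s$-tuples of complex tensors with prescribed formats. There are a positive integer $c$ and a semialgebraic function $K:W\to[1,\infty)$ with the following property. Let $\bA\in W$, and let $N$ be a network over $\bx(\bA)$ with $n$ vertices, $\ell\ge1$ legs and nonzero value. Then $N$ has a $c\ell$-closure $G$, whose new vertices carry members of $\bA$, such that
\begin{equation}\label{eclosing}
\|[N]\|_2\le\left(K(\bA)\Big(1+\frac n\ell\Big)\right)^{c\ell}|[G]|.
\end{equation}
\end{theorem}

Here $W$ is regarded as a real vector space. We do not claim that $K$ is locally bounded. That it is semialgebraic will be used in Section 5.

\medskip\noindent
{\bf Proof} \emph{Step 1. Reduction to one type.} Let $k$ be the largest order. For each type $\tau$ which occurs or whose dual occurs, and each colour $a\in\{1,\dots,2k\}$, take a copy $V_{\tau,a}$ of $\CC^{d_\tau}$. Let $V$ be their direct sum. Give $V$ the symmetric bilinear form which pairs $V_{\tau,a}$ with $V_{\tau^*,a}$ in the standard way and vanishes on all other pairs of summands. A unitary change of coordinates turns it into the standard form on $\CC^D$: two distinct paired basis vectors are sent to $(e\pm ie')/\sqrt2$, where $e,e'$ are standard basis vectors.

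A \emph{coloured copy} of a tensor is obtained by giving its indices distinct colours and placing it in the corresponding summand of a tensor power of $V$. The tuple of all coloured copies of members of $\bA$ depends linearly on $\bA$. We can colour the edges and legs of $N$ greedily so that those at each vertex have distinct colours. This gives a network of coloured copies whose value has the same norm.

Conversely, suppose that all indices of some coloured copies are contracted in pairs, and that the result is nonzero. Then each pair has dual types and equal colours. In particular, no pair is a \emph{loop}, that is, two indices of the same vertex. So the contraction comes from a closed network in the original types, with the same value.

It is therefore enough to prove the theorem for $W=\bigoplus_{i=1}^sV^{\otimes k_i}$, and we may allow loops in $G$. The group $\Gamma=O(D,\CC)$ acts on $W$ and commutes with contractions.

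\emph{Step 2. Three finite lists.} The stabilizer of a point of $W$ with closed orbit is reductive, and these stabilizers form finitely many conjugacy classes \cite{Lu1}. Our first list contains one subgroup $H$ from each class. Fix $T_H$ and $c_H$ for each of them as in Proposition \ref{cap}.

A \emph{diagram} is a contraction pattern for members of a tuple in $W$, in which we allow loops, and also identity matrices joining two legs. By the first fundamental theorem for the orthogonal group \cite{We}, the diagrams with $p$ legs span the equivariant polynomial maps $W\to V^{\otimes p}$. These maps form a finitely generated module over the invariant polynomials, so finitely many diagrams generate it. Our second list contains such generators for every order $p$ that occurs in the sets $T_H$. Let $L$ bound their numbers of vertices.

Suppose that $\Gamma\bB$ is closed, and that a tensor $\T$ of one of these orders is fixed by the stabilizer of $\bB$. Then $\T$ is a combination of the values at $\bB$ of listed diagrams, as in \cite{DR}. Indeed, $g\bB\mapsto g\T$ is a regular map on a closed subvariety of $W$. We extend it to a polynomial map on $W$, and average the extension to make it equivariant.

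For each $\bA\in W$, there is a one-parameter subgroup $\gamma:\CC^*\to\Gamma$ such that $\lim_{z\to0}\gamma(z)\bA$ exists and has a closed orbit \cite{Bi,PV}. Write $\gamma=h\gamma_0h^{-1}$ with $\gamma_0$ in a fixed maximal torus. For given $h$ and $\bA$, the existence and the value of the limit depend only on the signs (positive, zero or negative) which the finitely many torus weights of $W$ take on $\gamma_0$. Our third list contains one $\gamma_0$ for each possible pattern of signs. We say that $\X$ has \emph{weight} $j$ if $\gamma(z)\X=z^j\X$. Let the integer $w\ge1$ bound the absolute values of the weights on $V$ of all listed subgroups.

\emph{Step 3. The function $K$.} Call $\kappa\ge1$ \emph{admissible} for $\bA$ if there are $\bB\in W$, a conjugate $\gamma$ of a listed one-parameter subgroup, a listed group $H$, and $g\in\Gamma$, such that:
\begin{itemize}
\item[(a)] $\bB$ has weight zero, $\bA-\bB$ is a sum of terms of positive weight, and $\sum_i\|\A_i-\B_i\|_2\le\kappa$;
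\item[(b)] $gHg^{-1}$ fixes $\bB$, and $c_H\|g\|_2\le\kappa$;
\item[(c)] for each $\T\in T_H$, the tensor $g\T$ is a combination of the values at $\bB$ of listed diagrams, and the absolute values of the coefficients have sum at most $\kappa$.
\end{itemize}
By Step 2, every $\bA$ has an admissible number. The lists are finite, so the Tarski--Seidenberg theorem \cite{BCR} shows that the set of admissible pairs $(\bA,\kappa)$ is semialgebraic. From now on, let $\kappa$ be one plus the infimum of the admissible numbers. It is admissible, and is a semialgebraic function of $\bA$. Put $K(\bA)=3\kappa$, and fix data satisfying (a)--(c).

\emph{Step 4. Deleting vertices.} By (a), each $\X\in\bx(\bA)$ splits as $\X^0+\X^+$. Here $\X^0$ is a combination of the $\B_i$, while $\X^+$ is a sum of terms of positive weight and $\|\X^+\|_2\le\kappa$. A superscript $0$ on a network will mean that every tensor is replaced by its part of weight zero.

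Expand $[N]$ as a sum over the sets $S$ of vertices at which the positive part is chosen. The term for $S$ has only weights at least $|S|$. It lies in $V^{\otimes\ell}$, where all weights are at most $w\ell$. So it vanishes if $|S|>w\ell$. The number of remaining sets is at most
$$\binom{n+w\ell}{w\ell}\le\big(3(1+n/\ell)\big)^{w\ell}.$$
By (\ref{frob}), there is a set $S$ with $|S|\le w\ell$ such that the tensor $\X=[(N-S)^0]$ satisfies
\begin{equation}\label{delete}
\|[N]\|_2\le\big(3\kappa(1+n/\ell)\big)^{w\ell}\|\X\|_2.
\end{equation}
In particular, $\X\ne0$. The network $N-S$ has $\ell'\le(1+kw)\ell$ legs.

\emph{Step 5. Adding vertices.} If $\ell'=0$, take $G=N-S$. Otherwise, $g^{-1}\X$ is $H$-invariant by (b). Proposition \ref{cap} gives a permuted outer product $\Y$ of at most $\ell'$ members of $T_H$ with
$$\|\X\|_2\le\|g\|_2^{\ell'}\|g^{-1}\X\|_2\le\kappa^{\ell'}|\langle\X,g\Y\rangle|.$$
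Expand each factor of $g\Y$ by (c). Each term attaches at most $\ell'$ listed diagrams to the legs of $N-S$ and leaves no leg free. The absolute values of the coefficients have sum at most $\kappa^{\ell'}$. In both cases we obtain a closure $G$, with at most $L\ell'$ new vertices carrying members of $\bA$, such that
\begin{equation}\label{add}
\|\X\|_2\le\kappa^{2\ell'}|[G^0]|.
\end{equation}
A scalar has weight zero, so the expansion of Step 4 gives $[G]=[G^0]$. Now (\ref{delete}) and (\ref{add}) prove the theorem with $c=w+(L+2)(1+kw)$.
\qed

\begin{example}
The factor $1+n/\ell$ in (\ref{eclosing}) cannot be omitted. In the row-column convention, let $J$ be the $2\times2$ Jordan block with eigenvalue $1$. Let $N$ consist of $\ell/2$ disjoint chains, each with $2n/\ell$ copies of $J$. Then $\|[N]\|_2\ge(2n/\ell)^{\ell/2}$. A $c\ell$-closure over $\{J\}$ consists of at most $(2c+1)\ell$ rings, each of value $2$.
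\end{example}

\subsection{An Application: Powers on the Square Lattice}

The closing theorem keeps most of the given network. So it also applies to a prescribed geometry. This subsection is not used later.

Let $\A$ be a fourth order tensor whose left and right indices have dual types, and likewise its upper and lower indices. Let $Q_m$ be the $m\times m$ grid of copies of $\A$. It has $4m$ legs. Put $\beta=\inf_m\|[Q_m]\|_2^{1/m^2}$.

\begin{proposition}
If $\beta>0$, then there are $O(m)$-closures $G_m$ of $Q_m$ over $\{\A\}$ such that
$$\lim_{m\to\infty}|[G_m]|^{1/m^2}=\lim_{m\to\infty}\|[Q_m]\|_2^{1/m^2}=\beta.$$
\end{proposition}
{\bf Proof} Theorem \ref{closing} gives closures with $\beta^{m^2}\le\|[Q_m]\|_2\le e^{O(m\log m)}|[G_m]|$. For fixed $j$, the network $G_m$ consists of $m^2/j^2-O(m)$ disjoint induced copies of $Q_j$ and $O(m)$ other vertices. By (\ref{frob}), $\limsup_m|[G_m]|^{1/m^2}\le\|[Q_j]\|_2^{1/j^2}$. Take the infimum over $j$.
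\qed

One cannot take $G_m$ to be a torus. The tensor with entries $0$ and $1$ that describes an aperiodic set of Wang tiles \cite{Be} has $\beta\ge1$, and every torus has value zero.

\section{Growth of Tensor Networks}

We now remove the dependence on $K(\bA)$ from the resulting growth bound. For a family $\Sigma$ and $0<t\le1$, define
$$\phi_\Sigma(t)=\sup_N\left(t^{\ell(N)}\|[N]\|_2\right)^{1/n(N)},$$
where $N$ runs over the connected networks over $\Sigma$ with at least one leg. Each term is nondecreasing and convex in $\log t$, and hence so is $\phi_\Sigma$. By (\ref{frob}), and by considering the chains in the proof of Proposition \ref{easy}, we have
\begin{equation}\label{sandwich}
r(\Sigma)\le\phi_\Sigma(t)\le\|\Sigma\|_2.
\end{equation}
For families $\Sigma,\Sigma'$ with the same formats, let $\dist(\Sigma,\Sigma')$ be the largest of their Hausdorff distances in the individual formats.

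\begin{proposition}\label{mixed}
Let $N$ be a connected network with $\ell\ge1$ legs. Suppose that $n_0$ of its vertices are marked and carry members of $\Sigma$, and that each unmarked vertex $v$ carries an arbitrary tensor $\E_v$ of order $p_v$. Then
\begin{equation}\label{emixed}
t^\ell\|[N]\|_2\le\phi_\Sigma(t)^{n_0}\prod_vt^{-p_v}\|\E_v\|_2.
\end{equation}
Consequently, families with the same formats satisfy
\begin{equation}\label{lip}
|\phi_\Sigma(t)-\phi_{\Sigma'}(t)|\le t^{-k}\dist(\Sigma,\Sigma').
\end{equation}
\end{proposition}
{\bf Proof} Each component of the marked subnetwork has a leg, and together these components have at most $\ell+\sum p_v$ legs. Apply the definition of $\phi_\Sigma$ to each component, and then use (\ref{frob}). This proves (\ref{emixed}).

Let $N$ be a connected network over $\Sigma'$ with $n$ vertices and $\ell\ge1$ legs. Write each of its tensors as a member of $\Sigma$ plus an error of norm at most $\delta=\dist(\Sigma,\Sigma')$. Expanding and using (\ref{emixed}), we get $t^\ell\|[N]\|_2\le(\phi_\Sigma(t)+t^{-k}\delta)^n$. By symmetry, (\ref{lip}) follows.
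\qed

The next proposition turns a pointwise estimate into a uniform one.

\begin{proposition}\label{unif}
Let $X\subset\RR^m$ be compact and semialgebraic, let $K:X\to[1,\infty)$ be semialgebraic, and let $a,b,M>0$. There are $C,\alpha>0$, depending only on these data, with the following property. If $\Delta:X\times(0,1]\to[0,\infty)$ is nondecreasing in its second variable and satisfies
$$\Delta(x,t)\le K(x)t^a,\qquad|\Delta(x,t)-\Delta(y,t)|\le Mt^{-b}\|x-y\|_2,$$
then $\Delta(x,t)\le Ct^\alpha$ for all $x$ and $t$.
\end{proposition}
{\bf Proof} We use induction on $\dim X$. There is a closed semialgebraic set $Y\subset X$, empty or of smaller dimension, such that $K$ is continuous on $X\setminus Y$ \cite{BCR}. If $Y$ is empty, then $K$ is bounded and we are done.

Otherwise, consider the maximum of $K$ on the compact set of points of $X$ at distance at least $\eta$ from $Y$, with value $1$ if this set is empty. It is a finite, nonincreasing, semialgebraic function of $\eta\in(0,1]$. Hence it is at most $C_1\eta^{-p}$ for some $C_1,p>0$. By induction, $\Delta(y,t)\le C_2t^{\alpha_2}$ for $y\in Y$, with constants independent of $\Delta$.

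Given $x$ and $t$, put $\eta=t^{a/(2p)}$. If $x$ has distance at least $\eta$ from $Y$, then $\Delta(x,t)\le C_1t^{a/2}$. If not, choose $y\in Y$ within $\eta$ of $x$, and put
$$u=t^\omega,\qquad\omega=\min\Big\{1,\frac a{2p(b+1)}\Big\}.$$
Then $u\ge t$ and $\eta\le u^{b+1}$, so
$$\Delta(x,t)\le\Delta(x,u)\le\Delta(y,u)+Mu^{-b}\eta\le C_2u^{\alpha_2}+Mu.$$
Both cases give a bound of the required form.
\qed

\begin{theorem}\label{growth}
For every finite set of formats of order at least two, there is a positive integer $\nu$ with the following property. Let $\Sigma$ be a family with these formats and $\|\Sigma\|_2\le1$, and let $0<\epsilon\le1/2$. Then $\phi_\Sigma(\epsilon^\nu)\le r(\Sigma)+\epsilon$. That is, every connected network $N$ over $\Sigma$ with $n$ vertices and $\ell\ge1$ legs satisfies
\begin{equation}\label{egrowth}
\|[N]\|_2\le\epsilon^{-\nu\ell}\,(r(\Sigma)+\epsilon)^n.
\end{equation}
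\end{theorem}
{\bf Proof} We regard real tensors as complex ones. This changes neither $r$ nor $\phi$. Let $\bA\in W$ be a frame of $\Sigma$, of length $s$. Only finitely many spaces $W$ can occur, so we may fix $W$. Take $c$ and $K$ from Theorem \ref{closing}.

In each format, consider all coefficient vectors with $|\lambda_i|\le1$ and $\sum\lambda_i\A_i\in\Sigma$. For $\bB\in W$, let $\Sigma_\bB$ be the family of the corresponding tensors $\sum\lambda_i\B_i$. It lies in $\bx(\bB)$ and contains every $\B_i$. Let
$$X=\{\bB\in W:\|\B_i\|_2\le1/s\text{ for all }i\}.$$
Then $\|\Sigma_\bB\|_2\le1$ for $\bB\in X$. Also $\bA/s\in X$ and $\Sigma_{\bA/s}=\Sigma/s$.

Fix $\bB\in X$ and put $r=r(\Sigma_\bB)\le1$. Let $N$ be a connected network over $\Sigma_\bB$ with $n$ vertices, $\ell\ge1$ legs and nonzero value. Put $m=c\ell$. The closure $G$ given by Theorem \ref{closing} is over $\Sigma_\bB$. It has at least $n-m$ vertices and at most $(k+1)m$ components. Applying (\ref{closed}) to each component, we get
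$$\|[N]\|_2\le\big(d^{k+1}K(\bB)\big)^m(1+n/\ell)^m\,r^{\max\{n-m,0\}}.$$
For $0<\xi\le1$, we claim that
$$(1+n/\ell)^m\,r^{\max\{n-m,0\}}\le\big((1+c)/\xi\big)^m(r+\xi)^n.$$
If $n\le m$, this follows from $1+n/\ell\le1+c$ and $(r+\xi)^n\ge\xi^m$. If $n>m$, it follows from $1+n/\ell\le(1+c)n/m$ and
$$(r+\xi)^n\ge\binom nm\xi^mr^{n-m}\ge(n/m)^m\xi^mr^{n-m}.$$
Thus $\|[N]\|_2\le(K_1(\bB)/\xi)^{c\ell}(r+\xi)^n$, where $K_1=(1+c)d^{k+1}K$. Taking $\xi=K_1(\bB)t^{1/c}$ gives
\begin{equation}\label{point}
\phi_{\Sigma_\bB}(t)\le r(\Sigma_\bB)+K_1(\bB)t^{1/c}.
\end{equation}
If this $\xi$ exceeds one, then (\ref{point}) holds by (\ref{sandwich}).

Now put $\Delta(\bB,t)=\phi_{\Sigma_\bB}(t)-\phi_{\Sigma_\bB}(t/2)\ge0$. By convexity in $\log t$, it is nondecreasing in $t$. By (\ref{sandwich}) and (\ref{point}), it is at most $K_1(\bB)t^{1/c}$. By (\ref{lip}), it is Lipschitz in $\bB$ with constant $(1+2^k)\sqrt s\,t^{-k}$. Proposition \ref{unif} gives $\Delta(\bB,t)\le Ct^\alpha$, where $C$ and $\alpha$ do not depend on $\Sigma$. Since $\phi_{\Sigma_\bB}(t)$ tends to $r(\Sigma_\bB)$ as $t\to0$,
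$$\phi_{\Sigma_\bB}(t)-r(\Sigma_\bB)=\sum_{j\ge0}\Delta(\bB,2^{-j}t)\le\frac{Ct^\alpha}{1-2^{-\alpha}}.$$
Take $\bB=\bA/s$ and multiply by $s$. We obtain $\phi_\Sigma(t)\le r(\Sigma)+C't^\alpha$. Finally, choose $\nu$ so large that $C'\epsilon^{\nu\alpha}\le\epsilon$ for all $0<\epsilon\le1/2$.
\qed

\section{Tensor Norm and Spectral Radius}

We first construct a tensor norm from $\phi_\Sigma$. The idea of building a norm from all products goes back to \cite{RS}.

\begin{proposition}\label{norm}
Let $0<t\le1$, and let $\theta>0$ satisfy $\theta\ge\phi_\Sigma(t)$. There is a tensor norm such that $|||\A|||\le\theta$ for all $\A\in\Sigma$, and
$$t^p\|\X\|_2\le|||\X|||\le t^{-p}\|\X\|_2$$
for every tensor $\X$ of any order $p\ge1$.
\end{proposition}
{\bf Proof} For a network with marked and unmarked vertices as in Proposition \ref{mixed}, put ${\rm cost}(N)=\theta^{n_0}\prod_vt^{-p_v}\|\E_v\|_2$. Define
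$$|||\X|||=\inf\Big\{\sum_j|a_j|\,{\rm cost}(N_j):\ \X=\sum_ja_j[N_j]\Big\},$$
where the sums are finite and the $N_j$ are such networks, with values in the format of $\X$. A single unmarked vertex shows that $|||\X|||\le t^{-p}\|\X\|_2$, so this is a seminorm in each format. By (\ref{emixed}), $|||\X|||\ge t^p\|\X\|_2$, so it is a norm. A single marked vertex shows that $|||\A|||\le\theta$ for $\A\in\Sigma$.

A product of $[N]$ and $[N']$ is the value of a network obtained by joining $N$ to $N'$ along at least one edge. This network is connected, has a leg, and has cost ${\rm cost}(N)\,{\rm cost}(N')$. By bilinearity, the norm is submultiplicative.
\qed

We can now prove the tensor form of (\ref{bw}).

\begin{theorem}\label{main}
Let $\Sigma$ be a nonempty compact set of real or complex tensors with finitely many formats, all of order at least two. Then
\begin{equation}\label{emain}
\inf_{|||\cdot|||}\ \max_{\A\in\Sigma}|||\A|||=r(\Sigma),
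\end{equation}
where the infimum is over all tensor norms. Moreover, the following statements hold with the integer $\nu$ of Theorem \ref{growth}, which depends only on the formats.
\begin{itemize}
\item[(i)] If $\|\Sigma\|_2\le1$ and $0<\epsilon\le1/2$, then some tensor norm is at most $r(\Sigma)+\epsilon$ on $\Sigma$, and is within a factor $\epsilon^{-\nu p}$ of the Frobenius norm on tensors of order $p$, for every $p$.
\item[(ii)] If $\Sigma'$ is a family with the same formats and $\|\Sigma\|_2,\|\Sigma'\|_2\le1$, then
$$|r(\Sigma)-r(\Sigma')|\le2^{\nu k+2}\dist(\Sigma,\Sigma')^{1/(\nu k+1)}.$$
\item[(iii)] We have $r(\Sigma)=0$ if and only if every connected network $N$ over $\Sigma$ with $n(N)>\nu\ell(N)$ has value zero.
\end{itemize}
\end{theorem}
{\bf Proof} Statement (i) follows from Theorem \ref{growth} and Proposition \ref{norm}, with $t=\epsilon^\nu$ and $\theta=r(\Sigma)+\epsilon$. Both sides of (\ref{emain}) are homogeneous in $\Sigma$. So (i) and Proposition \ref{easy} give (\ref{emain}).

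Let $\delta=\dist(\Sigma,\Sigma')$. We may assume that $0<\delta\le2$. By (\ref{sandwich}), (\ref{lip}) and Theorem \ref{growth},
$$r(\Sigma')\le\phi_{\Sigma'}(\epsilon^\nu)\le r(\Sigma)+\epsilon+\epsilon^{-\nu k}\delta.$$
Take $\epsilon=\frac12(\delta/2)^{1/(\nu k+1)}$. By symmetry, we obtain (ii).

Suppose that $r(\Sigma)=0$. Connected closed networks vanish by (\ref{closed}). If $\ell\ge1$ and $n>\nu\ell$, then (\ref{egrowth}) gives $\|[N]\|_2\le\epsilon^{n-\nu\ell}$, and we let $\epsilon\to0$. Conversely, the vanishing condition in (iii), applied to long chains, makes every matrix in the definition of $r(\Sigma)$ nilpotent.
\qed

For $d\times d$ matrices, the best H\"older exponent is $1/d$. Tensors behave differently. An exponential phenomenon of a similar kind, for the sizes of networks needed to distinguish tensors, appears in \cite{Ac}.

\begin{example}
Let $d\ge3$ and $\delta\ge0$. In the row-column convention, let $\A_\delta=(a^{pq}_{ij})$ have two upper (row) and two lower (column) indices, all in $\{0,\dots,d-1\}$. Its entries are
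$$a^{j+1,\,0}_{j,\,j}=1\quad(0\le j\le d-2),\qquad a^{0,\,0}_{d-1,\,0}=\delta,$$
and zero otherwise. Give the index value $j$ the mass $2^j-1$. In every nonzero entry of $\A_0$, the upper mass exceeds the lower mass by one. In a closed network the two totals agree. Hence all nonempty closed networks vanish, and $r(\A_0)=0$.

Now take a complete binary tree with $2^{d-1}-1$ vertices. Use the entry $a^{j+1,0}_{j,j}$ at height $j$, with the leaves at height $0$, and join the first upper index of each vertex to a lower index of its parent. Attach one more vertex above the root, using the entry $\delta$. There remain $2^{d-1}+1$ free upper indices and as many free lower indices, all with value $0$. Each vertex has at most two of each kind, so Hall's theorem lets us pair them without loops. The resulting closed network has value at least $\delta$. By (\ref{closed}),
$$r(\A_\delta)\ge(\delta/d)^{1/2^{d-1}}.$$
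Thus no H\"older exponent greater than $2^{1-d}$ is possible in this format.
\end{example}

\section{Spectral Radius and Gelfand Limit}

In this section the tensors are real and we use the plain convention, as in \cite{QHZC}. If $N$ is connected and has a leg, then $\|[N]\|_2^2$ is the value of the closed network formed by $N$ and its mirror image. By (\ref{closed}), $\|[N]\|_2\le\sqrt d\,r(\Sigma)^{n(N)}$. Hence $\phi_\Sigma(d^{-1/2})=r(\Sigma)$, without any use of the closing theorem. By (\ref{lip}), $r$ is Lipschitz continuous in this case. By Proposition \ref{norm}, the infimum in (\ref{emain}) is attained whenever $\|\Sigma\|_2>0$.

Let $\sigma(\A)$ be the largest singular value among the unfoldings of $\A$ which put at least one index on each side. For a third order tensor, $\sigma(\A)^2=\max_j\rho(A^{(j)})$, where $A^{(1)},A^{(2)},A^{(3)}$ are the contraction matrices of \cite[Section 3]{QHZC}. The upper bound below follows the method of Mingo and Speicher \cite{MS}, who read a graph as a composition of operators.

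\begin{theorem}\label{real}
Let $\A\in\RR^{d_1\times\cdots\times d_k}$ with $k\ge2$. In the plain convention, $r(\A)\ge\sigma(\A)$. If $d_1,\dots,d_k$ are pairwise distinct, then $\inf|||\A|||=r(\A)=\sigma(\A)$.
\end{theorem}
{\bf Proof} For each such unfolding $M$, the number $\tr(MM^\top)^j$ is the value of a connected closed network with $2j$ vertices. So $r(\A)\ge\sigma(\A)$ by Proposition \ref{easy}.

Suppose that the dimensions are distinct, and let $G$ be a connected closed network with $n$ vertices. The edges of each dimension form a perfect matching. We claim that $G$ has no cut vertex. If $v$ were one, then a component $C$ of $G-v$ would receive some edge from $v$, of dimension $d_a$, and would miss another, of dimension $d_b$. The matching for $d_a$ shows that $C$ has an odd number of vertices. The matching for $d_b$ shows that this number is even, a contradiction.

The vertices of a connected graph without a cut vertex can be ordered so that each one, except the first and the last, has both an earlier and a later neighbour \cite{LEC}. Contract $G$ in this order. Each intermediate vertex acts through one of the above unfoldings, and so multiplies the Frobenius norm by at most $\sigma(\A)$. Thus $|[G]|\le\|\A\|_2^2\,\sigma(\A)^{n-2}$. Proposition \ref{easy} and (\ref{emain}) finish the proof.
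\qed

The Gelfand limit $\rho(\A)$ of a third order tensor is at most every tensor norm of $\A$ \cite[Section 7]{QHZC}. So $\rho(\A)\le r(\A)$, and tensor norms approximate $\rho(\A)$ exactly when equality holds. Equality can fail.

\begin{example}
Let $\A\in\RR^{2\times2\times2}$ have nonzero entries $a_{111}=-1$ and $a_{122}=a_{212}=a_{221}=1$. Its cubic power is zero \cite[Example 6.4]{QHZC}, so $\rho(\A)=0$. But $A^{(1)}$ is twice the identity matrix. By Theorem \ref{real}, every tensor norm of $\A$ is at least $\sqrt2$.
\end{example}

\section{Final Remarks}

For a compact set of tensors of order at least two with finitely many formats, three numbers coincide. They are the infimum of the tensor norms, the supremum of the normalized spectral radii of connected networks with two dual legs, and the growth rate of connected closed networks. The cubic power follows only one sequence of networks, and its Gelfand limit may be smaller. Our nilpotency statement concerns $r$; we have not treated the corresponding questions for the cubic power itself.

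Two questions are left by the proof. The first is to find the best exponents in Theorems \ref{growth} and \ref{main}. The example in Section 6 shows that $\nu$ can grow exponentially with the dimension, while our argument gives no explicit upper bound. The second is whether the constant $K(\bA)$ in the closing theorem itself can be chosen uniformly on bounded sets.

\end{document}
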